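# Packings determine the copy complexity of non-adaptive tomography under any measurement constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum state tomography, one receives $n$ copies of an unknown $N$-qubit state $\rho\in\mathbb C^{d\times d}$, $d=2^N$, and must learn it to trace distance $\varepsilon$. Suppose each copy has to be measured with a POVM from a prescribed set $\mathfrak M$. The copy complexity is then known only for a few symmetric choices of $\mathfrak M$. In all of them, perturbations of one fixed state are essentially the hardest instances, and adaptivity essentially does not help.

We determine the non-adaptive copy complexity for **every** set $\mathfrak M$, every compact convex class of states, and every accuracy, up to polylogarithmic factors in the number of copies and in the accuracy. The answer is a single-copy quantity: for the best distribution over $\mathfrak M$, the largest ratio of the log-size of a packing to its KL radius. Thus Fano's inequality is always nearly tight.

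We also show that both features of the known cases fail in general, at constant accuracy. For one POVM, perturbations of any known state can be learned from $O(d^4)$ copies, while tomography takes $\Theta(d^6)$. For one set of two-outcome measurements, tomography takes $\Theta(d^4)$ copies with adaptivity and $\Theta(d^6)$ without it, and both become $\Theta(d^8)$ when $\varepsilon$ shrinks by a constant factor.

## 1 Introduction

*Quantum state tomography* asks for a classical description of an unknown quantum state. Given $n$ copies of an $N$-qubit state $\rho$ of dimension $d=2^N$, we must output $\hat\rho$ such that $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $0.99$. The least such $n$ is the copy complexity.

The answer depends on the measurements available. It is $\Theta(d^2/\varepsilon^2)$ for entangled measurements [HHJ+17, OW16] and $\Theta(d^3/\varepsilon^2)$ for single-copy measurements [KRT17, CHL+23]. An actual device offers only some set $\mathfrak M$ of single-copy POVMs.

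Acharya, Dharmavarapu, Liu and Yu [ADLY25a] gave a lower-bound framework for arbitrary $\mathfrak M$. They perturb the maximally mixed state along directions in which the *measurement information channel* (MIC) is weak. The framework gives the rate $\tilde\Theta(d^4/(\varepsilon^2\min\{k,d\}))$ for $k$-outcome measurements and, after a refinement [ADLY25b], the rate $\tilde\Theta(10^N/\varepsilon^2)$ for Pauli measurements. In both cases a separate, non-adaptive algorithm matches the lower bound.

This leaves three questions. What is the copy complexity for a general $\mathfrak M$? Are perturbations always the hardest instances? Can adaptivity ever help?

### 1.1 Results

Let $K$ be a compact convex set of states, by default the set of all states. Write $n_{\rm ad}(\varepsilon)$ and $n_{\rm na}(\varepsilon)$ for the adaptive and non-adaptive copy complexities of learning $\rho\in K$ with measurements from $\mathfrak M$. Let $p_\rho^M$ be the outcome distribution of $M$ on $\rho$.

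**Definition 1.1.** A *design* is a probability distribution $\mu$ on $\mathfrak M$. Put
$$\mathrm{KL}_\mu(\rho\|\omega)=\mathbb E_{M\sim\mu}\,\mathrm{KL}(p^M_\rho\|p^M_\omega).$$
An *$\varepsilon$-packing* is a finite set $S\subseteq K$ of at least two states whose pairwise trace distances exceed $\varepsilon$. The *packing ratio* is
$$\Gamma(\varepsilon)=\inf_\mu\ \sup_{S,\omega}\ \frac{\ln|S|}{\max_{\rho\in S}\mathrm{KL}_\mu(\rho\|\omega)},$$
where $S$ ranges over $\varepsilon$-packings and $\omega$ over $K$. An empty supremum is zero.

The definition involves only the outcome statistics of a single copy. Our main theorem shows that it determines the copy complexity.

**Theorem 1.2.** *There is an absolute constant $C$ such that for every $d$, $\mathfrak M$, $K$ and $\varepsilon\in(0,1)$, with $L=\ln(2d/\varepsilon)$,*
$$0.9\,\Gamma(2\varepsilon)\ \le\ n_{\rm na}(\varepsilon)\ \le\ CL^3\,\Gamma\!\left(\frac{\varepsilon}{CL}\right).$$

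The lower bound is the usual Fano argument. The new part is the upper bound: if no packing obstructs tomography, then an estimator exists. We assume no symmetry, no small-error regime, and no equivalence between KL divergence and trace distance.

One might hope to replace packings by linear perturbations $\omega+\sum_i z_iV_i$. Any such family of states that is closed under $z\mapsto-z$ lies in
$$K_\omega=\{\text{states }\rho:\ \rho\preceq2\omega\}.$$
This includes the hard instances of [ADLY25a, ADLY25b]. We show that these families can miss an exponential factor, whatever the center and directions.

**Theorem 1.3.** *Fix $\varepsilon\le1/400$. For all large $N$ there is a single POVM with the following properties.*

1. *For every known state $\omega$, the class $K_\omega$ can be learned to accuracy $\varepsilon$ from $O(d^4)$ copies.*
2. *Learning an arbitrary state to accuracy $\varepsilon$ takes $\Theta(d^6)$ copies.*

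The restriction to non-adaptive schemes in Theorem 1.2 is also essential.

**Theorem 1.4.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently small fixed $\varepsilon$ and all large $N$. Some set of two-outcome measurements has*
$$n_{\rm ad}(\varepsilon)=\Theta(d^4),\qquad n_{\rm na}(\varepsilon)=\Theta(d^6),\qquad n_{\rm ad}(c\varepsilon),\ n_{\rm na}(c\varepsilon)=\Theta(d^8).$$
*The adaptive scheme uses two rounds.*

In these two theorems, the implied constants depend on $\varepsilon$. To our knowledge, Theorem 1.4 is the first exponential advantage of adaptivity for trace-distance tomography with no promise on the state. It also shows that the copy complexity need not have the form $f(d)/\varepsilon^2$. Section 8 proves that all these gaps are as large as possible for the type of measurement used, up to one logarithm.

The results have three limitations. The estimator in Theorem 1.2 is not computationally efficient. The measurements in Theorems 1.3 and 1.4 come from a random construction and do not model a particular device. Finally, we do not obtain a formula for $n_{\rm ad}$.

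### 1.2 Related works

**Quantum state tomography.** Packing arguments give tight lower bounds in several specific models [HHJ+17, LN25]. Recent works settle the complexity of measuring boundedly many copies at a time [KLMR26, NZ26], and non-adaptive schemes are again optimal there. Chen, Gong and Zhou [CGZ26] characterize shadow tomography through Fisher information in a high-precision regime.

**Adaptivity.** Adaptivity helps when the error is infidelity [CHL+23]. In trace distance, it gives exponential savings for specially structured families of states [GQZ+26a, GQZ+26b]. Theorem 1.4 concerns the set of all states. For classical distributions under information constraints, [ACL+22] separates interactive from non-interactive testing.

**General minimax theory.** Metric entropy determines minimax rates when the loss is comparable to the statistical distance of the model [LeC73, Bir83, YB99, Ney23]. Two-point bounds suffice for a linear functional on a convex class [DL91, JN09]. In constrained tomography the loss is high-dimensional and can be very far from the statistical distance, so neither theory applies directly.

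**Ideas used here.** Bounding cumulative information by an entropy is central to [YB99]. Tracking information about a quantized parameter appears in [DVR18], and the martingale form of uniform convexity goes back to [Pis75]. Positivity is known to substitute for missing measurements on low-rank states [KKD15].

## 2 Our techniques

### 2.1 The role of positivity through a simple example

Write a state as
$$\rho=\begin{pmatrix}a&v^\dagger\\ v&W\end{pmatrix},\qquad v\in\mathbb C^{d-1}.$$
Suppose $a$ and $W$ are cheap to measure, while each direction of $v$ is expensive. It may seem that all $d-1$ directions must be measured.

However, positivity gives $vv^\dagger\preceq W$. At most $\varepsilon^{-2}$ eigenvalues of $W$ exceed $\varepsilon^2$, and the part of $v$ outside their eigenspaces has length at most $\varepsilon$. An adaptive scheme can therefore learn $W$ and then measure only a few directions of $v$. A general formula has to account for the shape of the state space as well as the sensitivity of the measurement.

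### 2.2 From packings to an estimator

Put a prior on $\rho$, and let $Z$ identify the nearest point of a net. If $Z$ has entropy $h$, then one of the next $O(\Gamma)$ outcomes carries only about $h/\Gamma$ information about it.

Born's rule is linear, so this information equals the average KL divergence of the conditional means $\mathbb E[\rho\mid Z,\text{data}]$ from the posterior mean. By convexity, those conditional means belong to $K$. The definition of $\Gamma$ then forces them to cluster. Replacing $Z$ by its cluster halves the entropy, and after logarithmically many repetitions almost none is left.

The clusters may grow geometrically in diameter, so we do not track their size. We instead show that the posterior mean *moves* by almost as much as its current error. Uniform convexity prevents a martingale from doing this for long unless the error decreases.

### 2.3 Rigid subspaces

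For the separations, we replace $v$ by a $k\times m$ block, where $k/m$ is a small constant. The expensive directions form a random subspace of dimension $\Theta(d^2)$. We prove that, given *any* $W$, positivity controls all but $O(1)$ of these directions.

One such subspace gives Theorem 1.4. For Theorem 1.3, we also hide $W$ and let it depend quadratically on the off-diagonal block. A second random subspace prevents linear perturbations from exploiting the hidden $W$.

## 3 Preliminaries

### 3.1 Notation and problem setup

Logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences. The Hermitian matrices $\mathbb H_d$ form a real Hilbert space with $\langle A,B\rangle=\operatorname{Tr}[AB]$. We write $\|\cdot\|_1$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$ for the trace, Hilbert–Schmidt and operator norms. The Euclidean norm is $|\cdot|$, and $P_U$ is the orthogonal projection onto $U$. We often use $\|A\|_1\ge\|A\|_{\rm HS}^2/\|A\|_{\rm op}$.

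Each POVM $M=\{M_x\}$ has finitely many outcomes, with $p_\rho^M(x)=\operatorname{Tr}[M_x\rho]$. A non-adaptive scheme selects $M_1,\dots,M_n\in\mathfrak M$ from a random seed. An adaptive scheme may also use earlier outcomes.

To *measure an observable* $O$ with $\|O\|_{\rm op}\le1/2$ is to apply the POVM $\{(I\pm O)/2\}$. The outcome is a sign with mean $\langle O,\rho\rangle$.

### 3.2 Probability distances

We use Pinsker's inequality and
$$\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le\mathrm{KL}(p\|q)\le\chi^2(p\|q).$$
In particular, if $p,q$ are the laws of signs with means $a,b$ and $|b|\le0.7$, then
$$\mathrm{KL}(p\|q)\le2(a-b)^2.\tag{1}$$

### 3.3 Matrix inequalities

For a random matrix $Y$, let $\|Y\|_{\rm rms}=(\mathbb E\|Y\|_1^2)^{1/2}$. Conditional expectation does not increase this norm.

**Lemma 3.1.** *A bounded martingale $Y_0=0,Y_1,\dots,Y_B$ in $\mathbb H_d$ satisfies*
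$$\sum_{i=1}^B\|Y_i-Y_{i-1}\|_{\rm rms}^2\le e^2(1+\ln d)\,\|Y_B\|_{\rm rms}^2.$$

*Proof.* For $1<p\le2$, Ball, Carlen and Lieb [BCL94] proved that the Schatten norm obeys
$$\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\ge\|X\|_p^2+(p-1)\|Y\|_p^2.$$
Hence $t\mapsto\|X+tY\|_p^2-(p-1)t^2\|Y\|_p^2$ is convex. It lies above its tangent at $0$, whose slope is linear in $Y$. Thus, for fixed $X$ and centered $Y$,
$$\mathbb E\|X+Y\|_p^2\ge\|X\|_p^2+(p-1)\,\mathbb E\|Y\|_p^2.$$
Apply this to each increment with $p=1+1/(1+\ln d)$, for which $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$. ∎

**Fact 3.2** (see [DS01]). *An $a\times b$ standard real Gaussian matrix has $\mathbb E s_{\max}\le\sqrt a+\sqrt b$. If $a\ge b$, it has $\mathbb Es_{\min}\ge\sqrt a-\sqrt b$. Each one-sided deviation of a $1$-Lipschitz function of the matrix from its mean exceeds $t$ with probability at most $e^{-t^2/2}$.*

**Fact 3.3.** *Let $B_i\in\mathbb H_d$ be orthonormal, and let $g_i$ be independent, centered and $\sigma$-subgaussian. Then $\|\sum_ig_iB_i\|_{\rm op}\le C\sigma\sqrt d$ with probability at least $1-e^{-d}$.*

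Indeed, $v^\dagger(\sum_ig_iB_i)v$ is $\sigma$-subgaussian for each unit vector $v$. A union bound over a $1/4$-net of size $9^{2d}$ gives the claim.

## 4 Copy complexity under arbitrary constraints

### 4.1 Lower bound

Consider a non-adaptive scheme with accuracy $\varepsilon$. Let $\mu$ be the law of $M_i$, for a random seed and a uniform $i\in[n]$. Let $\rho$ be uniform on a $2\varepsilon$-packing $S$.

The scheme identifies $\rho$ with probability at least $0.99$. Fano's inequality, with binary entropy $h(0.01)<0.09\ln2$, gives for every $\omega$
$$0.9\ln|S|\le I(\rho;\text{outcomes}\mid\text{seed})\le n\max_{\sigma\in S}\mathrm{KL}_\mu(\sigma\|\omega).$$
Therefore $n\ge0.9\,\Gamma(2\varepsilon)$.

### 4.2 Two consequences of a small packing ratio

We turn to the upper bound. If $K$ has diameter at most $\varepsilon$, no copies are needed. Otherwise fix $\delta\in(0,\varepsilon)$, to be chosen later. A two-point packing centered at its midpoint shows that $\Gamma(\delta)\ge1$, and we may assume $\Gamma(\delta)<\infty$.

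Put $\gamma=2\Gamma(\delta)$. Fix a design $\mu$ such that
$$\ln|S|\le\gamma\max_{\rho\in S}\mathrm{KL}_\mu(\rho\|\omega)\quad\text{for all $\delta$-packings $S$ and all }\omega\in K.\tag{2}$$

**Lemma 4.1.** *For $\rho,\sigma\in K$, we have $\|\rho-\sigma\|_1^2\le\delta^2\big(1+2\gamma\,\mathrm{KL}_\mu(\rho\|\sigma)\big)$.*

*Proof.* Assume $\|\rho-\sigma\|_1>\delta$, and take $\delta/\|\rho-\sigma\|_1<t\le1$. With $\omega=(\rho+\sigma)/2$, the two states $\omega\pm t(\rho-\sigma)/2$ form a $\delta$-packing.

Let $p,q$ be the outcome laws of a POVM on $\rho,\sigma$. Under this POVM, either state of the packing has chi-square divergence from $\omega$ equal to
$$t^2\sum_x\frac{(p(x)-q(x))^2}{2(p(x)+q(x))}\le t^2\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le t^2\,\mathrm{KL}(p\|q).$$
By (2), $\ln2\le\gamma t^2\,\mathrm{KL}_\mu(\rho\|\sigma)$. Let $t$ decrease to $\delta/\|\rho-\sigma\|_1$. ∎

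**Lemma 4.2 (Clustering).** *Let $Z$ take finitely many values $z$, each associated with a state $\sigma_z\in K$, and let $\omega\in K$. There is a function $Z'$ of $Z$ such that*
$$\big\|\sigma_Z-\mathbb E[\sigma_Z\mid Z']\big\|_1\le2\delta,\qquad H(Z')\le\tfrac12+2\gamma\,\mathbb E\,\mathrm{KL}_\mu(\sigma_Z\|\omega).$$

*Proof.* Scan the states $\sigma_z$ in increasing order of $\mathrm{KL}_\mu(\sigma_z\|\omega)$. If $\sigma_z$ is within $\delta$ of an existing center, assign it to the first such center. Otherwise make it a new center. Let $Z'\in\{1,2,\dots\}$ be the index of the center of $\sigma_Z$. Each cluster has diameter at most $2\delta$, which gives the first claim.

The first $Z'$ centers are pairwise more than $\delta$ apart, and none was scanned after $\sigma_Z$. Hence (2) gives $\ln Z'\le\gamma\,\mathrm{KL}_\mu(\sigma_Z\|\omega)$. Gibbs' inequality against the distribution $6/(\pi^2i^2)$ gives
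$$H(Z')\le\ln(\pi^2/6)+2\,\mathbb E\ln Z'.$$
Since $\ln(\pi^2/6)<1/2$, the second claim follows. ∎

### 4.3 The posterior mean moves

Measure each copy with an independent draw from $\mu$. Let $X_t$ record the $t$-th POVM and its outcome, and let $X^t=(X_1,\dots,X_t)$. Give $\rho$ any finitely supported prior on $K$, and set
$$\omega_t=\mathbb E[\rho\mid X^t],\qquad r_t=\|\rho-\omega_t\|_{\rm rms}.$$
Define the parameters
$$h_0=d^2\ln(3/\delta),\quad J=\lceil\log_2h_0\rceil,\quad w=\lceil4\gamma\rceil,\quad\tau=(J+1)w,\quad b=2(J+2)\delta.$$

**Lemma 4.3.** *For every $s\ge0$, we have $\|\omega_{s+\tau}-\omega_s\|_{\rm rms}\ge r_s-b$.*

*Proof.* For $j=0,\dots,J$, we construct a deterministic time $t_j\in[s,s+jw]$ and a finitely valued function $Z_j$ of $(\rho,X^{t_j})$. Writing $\sigma_{j,t}=\mathbb E[\rho\mid Z_j,X^t]\in K$, they will satisfy
$$H(Z_j\mid X^{t_j})\le1+2^{-j}h_0,\tag{3}$$
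$$\|\sigma_{j,t_j}-\omega_s\|_{\rm rms}\ge r_s-2(j+1)\delta.\tag{4}$$

*Initialization.* By a volume argument, $K$ has a $\delta$-net of size at most $(3/\delta)^{d^2}$. Take $t_0=s$, and let $Z_0$ be a net point nearest to $\rho$. Then (3) holds. Also $\|\rho-\sigma_{0,s}\|_1\le2\delta$, which gives (4).

*Waiting.* Suppose $Z_j$ and $t_j$ are given, and let $t\ge t_j$. Conditionally on $\rho$, the observation $X_{t+1}$ is independent of $(Z_j,X^t)$. By linearity of Born's rule, its law given $(Z_j,X^t)$ is that of an observation of $\sigma_{j,t}$. Its law given $X^t$ is that of an observation of $\omega_t$. Therefore
$$I(Z_j;X_{t+1}\mid X^t)=\mathbb E\,\mathrm{KL}_\mu(\sigma_{j,t}\|\omega_t).$$
By the chain rule, these quantities sum over $t\ge t_j$ to at most $H(Z_j\mid X^{t_j})$. So some $t\in[t_j,t_j+w)$ satisfies
$$\mathbb E\,\mathrm{KL}_\mu(\sigma_{j,t}\|\omega_t)\le\frac{1+2^{-j}h_0}{4\gamma}.\tag{5}$$
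Moreover, $\sigma_{j,t_j}-\omega_s=\mathbb E[\sigma_{j,t}-\omega_s\mid Z_j,X^{t_j}]$. Thus (4) implies
$$\|\sigma_{j,t}-\omega_s\|_{\rm rms}\ge r_s-2(j+1)\delta.\tag{6}$$

*Clustering.* If $j<J$, put $t_{j+1}=t$. Conditionally on $X^t$, apply Lemma 4.2 to $Z_j$, the states $\sigma_{j,t}$ and the reference $\omega_t$. Call the result $Z_{j+1}$. By (5),
$$H(Z_{j+1}\mid X^t)\le\tfrac12+\tfrac12(1+2^{-j}h_0),$$
which is (3) for $j+1$.

Since $Z_{j+1}$ is a function of $(Z_j,X^t)$, we have $\sigma_{j+1,t}=\mathbb E[\sigma_{j,t}\mid Z_{j+1},X^t]$. Lemma 4.2 therefore gives $\|\sigma_{j+1,t}-\sigma_{j,t}\|_1\le2\delta$. Together with (6), this proves (4) for $j+1$.

*Conclusion.* For $j=J$, the right side of (5) is at most $1/(2\gamma)$. Lemma 4.1 gives $\|\sigma_{J,t}-\omega_t\|_{\rm rms}\le2\delta$. By (6), $\|\omega_t-\omega_s\|_{\rm rms}\ge r_s-b$. Finally, $t\le s+\tau$, so $\omega_t-\omega_s$ is a conditional expectation of $\omega_{s+\tau}-\omega_s$. ∎

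### 4.4 Estimator and error analysis

Let $B=\lceil120(1+\ln d)\rceil$. We claim that whenever $r_s\ge4b$, some $t\le s+B\tau$ has $r_t\le r_s/2$.

Suppose not. By Lemma 4.3, every increment of the martingale $Y_i=\omega_{s+i\tau}-\omega_s$, $0\le i\le B$, has rms norm at least $r_s/2-b\ge r_s/4$. On the other hand, $\|Y_B\|_{\rm rms}\le r_s$, because $Y_B$ is a conditional expectation of $\rho-\omega_s$. Lemma 3.1 gives $B\le16e^2(1+\ln d)$, contradicting $16e^2<120$.

Since $r_0\le2$, repeated halving gives $r_t\le4b$ at some time
$$t\le n:=B\tau\lceil\log_2(1/\delta)\rceil.$$
The time $t$ may depend on the prior, but $n$ does not. By Markov's inequality, every finitely supported prior admits an $n$-copy estimator with
$$\Pr\big[\|\hat\rho-\rho\|_1>80b\big]\le1/400.\tag{7}$$

It remains to remove the prior. Take a finite net $K_0\subseteq K$ of mesh $\min\{\delta,1/(400n)\}$. The vectors of failure probabilities of randomized estimators form a convex subset of $\mathbb R^{K_0}$. This subset contains a vector whose entries are all below $1/200$. Otherwise, a separating hyperplane would give a prior on $K_0$ violating (7).

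Replacing any $\rho\in K$ by its nearest net point changes the law of $X^n$ by at most $1/400$ in total variation. So one estimator has error at most $80b+\delta$ with probability at least $0.99$, for every $\rho\in K$.

Take $\delta=\varepsilon/(CL)$. Since $J=O(\ln d+\ln\ln(3/\delta))$, a large enough $C$ ensures $80b+\delta\le\varepsilon$. Each of $B$, $J$ and $\log_2(1/\delta)$ is $O(L+\ln C)$. Hence $n\le CL^3\,\Gamma(\delta)$ for large $C$. This proves Theorem 1.2. ∎

## 5 Rigid subspaces

From now on, dimensions are assumed to be sufficiently large.

### 5.1 Construction

**Lemma 5.1.** *Let $k\le m$ and $1\le D\le km/256$, and let $\nu$ be a distribution on $\mathbb R^D$. There is a linear map $G:\mathbb R^D\to\mathbb R^{k\times m}$ such that:*

- *(a) $\frac34|x|\le\|Gx\|_{\rm HS}\le\frac54|x|$ for all $x$.*
- *(b) $\|Gx\|_{\rm op}\le4|x|/\sqrt k$ with probability at least $1-e^{-m}$ over $x\sim\nu$.*
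- *(c) For every orthogonal projector $\Pi$ on $\mathbb R^m$ of rank at most $m/256$, there is a subspace $U\subseteq\mathbb R^D$ with $\dim U\le400m/k$ such that $\|(Gx)\Pi\|_{\rm HS}\le|x|/2$ for all $x\perp U$.*

*Proof.* Let $G$, viewed as a $km\times D$ matrix, have independent $\mathcal N(0,1/(km))$ entries. By Fact 3.2, (a) fails with probability at most $2e^{-ckm}$.

For fixed $x$, the entries of $Gx$ are independent $\mathcal N(0,|x|^2/(km))$. Fact 3.2 with $t=2\sqrt m$ shows that the inequality in (b) fails for this $x$ with probability at most $e^{-2m}$. By Markov's inequality, (b) fails with probability at most $e^{-m}$.

For (c), fix $\Pi$ of rank $r\le m/256$. The map $G_\Pi:x\mapsto(Gx)\Pi$ is a $kr\times D$ Gaussian matrix with entry variance $1/(km)$, so $\mathbb E\|G_\Pi\|_{\rm op}\le1/8$. Put $j=\lceil400m/k\rceil$. The function $(\sum_{i\le j}s_i^2)^{1/2}$ of the singular values is $1$-Lipschitz in the Hilbert–Schmidt norm, and its mean is at most $\sqrt j/8$. Hence
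$$\Pr[s_j(G_\Pi)>1/4]\le e^{-jkm/128}\le e^{-3m^2}.$$
These projectors have a $1/5$-net in operator norm of size at most $11^{m^2}$. With probability $1-o(1)$, we thus have $s_j(G_\Pi)\le1/4$ throughout the net.

By (a), replacing $\Pi$ with its nearest net point changes $G_\Pi$ by at most $1/4$ in operator norm. So $s_j(G_\Pi)\le1/2$ for every $\Pi$. Take $U$ to be the span of the right singular vectors whose singular values exceed $1/2$. ∎

### 5.2 Positivity controls almost every direction

Fix disjoint sets of $k$ and $m$ coordinates of $\mathbb C^d$. For $X\in\mathbb H_d$, let $V(X)$ and $W(X)$ be the entrywise real parts of the corresponding $k\times m$ and $m\times m$ blocks.

**Lemma 5.2.** *Let $G$ be as in Lemma 5.1, and let $W_0\succeq0$ be real with trace at most $3$. There is a subspace $U=U(W_0)$ of dimension at most $400m/k$ with the following property. If states $\rho,\sigma$ and a vector $x$ satisfy*
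$$W(\rho),W(\sigma)\preceq W_0,\qquad\|\sqrt m\,V(\rho-\sigma)-Gx\|_{\rm HS}\le2,\qquad|P_Ux|\le2,$$
*then $|x|\le250$.*

*Proof.* Let $\Pi$ project onto the eigenspaces of $W_0$ with eigenvalues above $768/m$. Its rank is at most $m/256$. Take $U$ from Lemma 5.1(c).

The real part of $\rho$ is positive semidefinite. So the $i$-th row $v_i$ of $V(\rho)$ satisfies $\langle v_i,y\rangle^2\le\rho_{ii}\,y^{\mathsf T}W_0y$ for all $y$. Taking $y=(I-\Pi)v_i$ gives $|(I-\Pi)v_i|^2\le768\rho_{ii}/m$. Summing over $i$,
$$\sqrt m\,\|V(\rho)(I-\Pi)\|_{\rm HS}\le28.$$
The same holds for $\sigma$, so $\|(Gx)(I-\Pi)\|_{\rm HS}\le58$. Split $x$ along $U$ and $U^\perp$, and use (a) and (c):
$$\tfrac34|x|\le\|(Gx)\Pi\|_{\rm HS}+58\le\tfrac12|x|+\tfrac52+58.$$
Thus $|x|\le242$. ∎

### 5.3 Measurements associated with a subspace

Let $T:\mathbb R^D\to\mathbb H_d$ be an injective linear map with range $E$, where $D\le d^2/2$. Define the coordinates $x(\rho)$ by $P_E\rho=Tx(\rho)$. For a unit vector $u$ and a strength $\kappa>0$, put $O_u=\kappa\,T(T^*T)^{-1}u$. Then
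$$\langle O_u,\rho\rangle=\kappa\langle u,x(\rho)\rangle,\qquad T^*O_u=\kappa u,\qquad\|O_u\|_{\rm op}\le\kappa/s_{\min}(T).\tag{8}$$
These observables give weak access to $E$. The next lemma gives strong access to $E^\perp$.

**Lemma 5.3.** *There are $d^2-D$ observables $Q_i\in E^\perp$ with $\|Q_i\|_{\rm op}\le1/2$ and the following property. Measuring each on $O(d^2/\varepsilon^2)$ copies yields a matrix $Y$ such that, with probability at least $1-e^{-d}$,*
$$\|Y-P_{E^\perp}\rho\|_{\rm op}\le\varepsilon/(4d).\tag{9}$$

*Proof.* Let $g$ be a standard Gaussian vector in $E^\perp$. Except with probability $2e^{-d}$, Facts 3.2 and 3.3 give $\|g\|_{\rm HS}\ge d/2$ and $\|g\|_{\rm op}\le C\sqrt d$.

Each element of a uniformly random orthonormal basis of $E^\perp$ is distributed as $g/\|g\|_{\rm HS}$. By a union bound, some orthonormal basis $B_i$ has $\|B_i\|_{\rm op}\le2C/\sqrt d$ for all $i$. Set $Q_i=\sqrt d\,B_i/(4C)$.

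With $s$ copies per observable, empirical means estimate the coefficients $\langle B_i,\rho\rangle$ with independent, centered, $O(1/\sqrt{ds})$-subgaussian errors. By Fact 3.3, the resulting matrix has operator-norm error $O(1/\sqrt s)$. ∎

Call a state *consistent* with $Y$ if it satisfies (9). Two consistent states $\rho,\sigma$ obey
$$\rho-\sigma=T\big(x(\rho)-x(\sigma)\big)+R,\qquad\|R\|_{\rm op}\le\frac{\varepsilon}{2d}.\tag{10}$$
In particular, $\|R\|_1\le\varepsilon/2$ and $\sqrt d\,\|R\|_{\rm HS}\le1$.

## 6 Separation between adaptive and non-adaptive tomography

### 6.1 Construction

Put
$$\theta=(\varepsilon/1250)^2,\quad k=\lfloor\theta d/2\rfloor,\quad m=d-k,\quad D=\lfloor km/256\rfloor,\quad\kappa=d^{-2}.$$
Then $\theta/4\le k/m\le\theta$ and $D=\Theta(d^2)$. Take $G$ from Lemma 5.1, with $\nu$ uniform on the cube $\{\pm D^{-1/2}\}^D$. Call a point of the cube *good* if it satisfies the inequality in (b). Define
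$$Tx=\frac1{\sqrt m}\begin{pmatrix}0&Gx\\(Gx)^{\mathsf T}&0\end{pmatrix}.$$
By (a), $s_{\min}(T)\ge d^{-1/2}$ and
$$\|Tx\|_1=\frac{2\|Gx\|_1}{\sqrt m}\le\tfrac52\sqrt\theta\,|x|.\tag{11}$$

Let $\mathfrak M$ consist of the measurements of all observables satisfying
$$\|O\|_{\rm op}\le1/2,\qquad|T^*O|\le\kappa.$$
These include every $Q_i$ and every $O_u$ from Section 5.3.

### 6.2 Algorithms and error analysis

The adaptive scheme is as follows.

1. Obtain $Y$ from Lemma 5.3. Choose a consistent state $\sigma_0$, and set $W_0=W(\sigma_0)+I/d$ and $U=U(W_0)$.
2. For each $u$ in an orthonormal basis of $U$, measure $O_u$ on $O(\kappa^{-2})$ copies. Form the unbiased estimate $y$ of $P_Ux(\rho)$ given by (8).
3. Output a consistent state $\hat\rho$ with $|y-P_Ux(\hat\rho)|\le1$.

Since $\dim U=O(1)$, this uses $O(d^4)$ copies. By Lemma 5.3 and Chebyshev's inequality, with probability at least $0.99$ the true state satisfies both conditions in step 3. Assume this event.

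The map $W$ vanishes on $E$, so (10) gives $W(\sigma)\preceq W_0$ for every consistent $\sigma$. Also $\operatorname{Tr}W_0\le2$. By (10) and step 3, Lemma 5.2 applies to $\rho$, $\hat\rho$ and $x=x(\rho)-x(\hat\rho)$. It gives $|x|\le250$. Hence, by (11),
$$\|\rho-\hat\rho\|_1\le625\sqrt\theta+\varepsilon/2=\varepsilon.$$

For a non-adaptive scheme, replace step 2 by measuring every coordinate observable $O_{e_i}$ on $s$ copies. This gives an unbiased estimate $\hat x$ of $x(\rho)$ that is independent of $U$ and has covariance at most $I/(\kappa^2s)$. Taking $y=P_U\hat x$ and $s=O(\kappa^{-2})$ proves $n_{\rm na}(\varepsilon)=O(d^6)$.

For any smaller constant accuracy, run Lemma 5.3 at that accuracy, take $s=O(D\kappa^{-2})$, and output $Y+T\hat x$. By (11), this succeeds with $O(d^8)$ copies.

### 6.3 Lower bounds

**Adaptive, accuracy $\varepsilon$.** For sufficiently small $\varepsilon$, adaptive tomography with arbitrary two-outcome measurements needs $\Omega(d^4/\varepsilon^2)$ copies [ADLY25a]. Thus $n_{\rm ad}(\varepsilon)=\Omega(d^4)$.

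**Non-adaptive, accuracy $\varepsilon$.** Fix a design $\mu$. For $x$ uniform on the cube,
$$\mathbb E_x\,\mathbb E_{O\sim\mu}\langle O,Tx\rangle^2\le\kappa^2/D.$$
So some good $x$ has $\mathbb E_{O\sim\mu}\langle O,Tx\rangle^2\le2\kappa^2/D$. By (a) and (b), $\|Gx\|_1\ge\sqrt k/8$, and hence $\|Tx\|_1=\Omega(1)$.

Let $\rho_\pm$ be the normalized positive and negative parts of the traceless matrix $Tx$. They are at distance $2$, and $\rho_+-\rho_-=2Tx/\|Tx\|_1$. By (1), $\mathrm{KL}_\mu(\rho_+\|\rho_-)=O(\kappa^2/D)$. Section 4.1 now gives $n_{\rm na}(\varepsilon)=\Omega(D/\kappa^2)=\Omega(d^6)$.

**Adaptive, accuracy $c\varepsilon$.** We use Assouad's method, as in [ADLY25a]. For $x$ in the cube, put
$$\rho_x=\tfrac12\big(I_k/k\oplus I_m/m\big)+Tx/10.$$
This is a state whenever $\|Gx\|_{\rm op}\le5/\sqrt k$, and in particular when $x$ is good. For every $x$ and every allowed $O$, we have $|\langle O,\rho_x\rangle|\le0.6$. So a scheme has a well-defined transcript law $P_x$ even when $\rho_x$ is not positive.

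Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and let $O_t$ be the $t$-th observable measured. The chain rule and (1) give
$$\sum_{i=1}^D\mathrm{KL}(P_x\|P_{x^{\oplus i}})\le\mathbb E_{P_x}\sum_{t=1}^n\frac{8\,|T^*O_t|^2}{100D}\le\frac{n\kappa^2}D.$$
Suppose $n\le D^2/(8\kappa^2)$. By Pinsker's and Jensen's inequalities, the total variation between $P_x$ and $P_{x^{\oplus i}}$ is at most $1/4$ on average over $i$. Therefore, for uniform $x$, any guess $\hat x$ has an expected fraction of wrong signs at least $3/8$.

On the other hand, suppose good points $x,\hat x$ differ in a fraction $f$ of their coordinates. Then $|x-\hat x|^2=4f$ and $\|G(x-\hat x)\|_{\rm op}\le8/\sqrt k$, so
$$\|\rho_x-\rho_{\hat x}\|_1\ge\frac1{5\sqrt m}\cdot\frac{(9/16)\,4f}{8/\sqrt k}\ge\frac f{18}\sqrt{\frac km}\ge\frac{f\varepsilon}{45000}.$$
Given a scheme with accuracy $10^{-6}\varepsilon$, round its output to the nearest $\rho_{\hat x}$ with $\hat x$ good. If $x$ is good and the scheme succeeds, then $f\le1/4$. Thus
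$$\mathbb Ef\le1/4+0.01+e^{-m}<3/8,$$
a contradiction. Hence $n_{\rm ad}(10^{-6}\varepsilon)=\Omega(D^2/\kappa^2)=\Omega(d^8)$. This proves Theorem 1.4. ∎

## 7 Separation between perturbations and general states

### 7.1 Construction

Put $A=1500/\varepsilon$ and $\theta=1/(400A^6)$. We use three diagonal blocks of sizes $k_i+m_i$, where
$$k_0=m_0=m_1=m,\qquad k_1=\lfloor\theta m\rfloor,\qquad m_2=\lceil32m/\sqrt\theta\rceil,\qquad k_2=\lfloor\theta m_2\rfloor.$$
Choose $m=\Theta(d)$ so that the blocks fit in dimension $d$. All matrices below are padded with zeros.

Let $D_1=\lfloor k_1m/256\rfloor$. Identify the traceless real symmetric $m\times m$ matrices isometrically with $\mathbb R^{D_2}$, and note that $D_2\le m^2\le k_2m_2/256$.

For $i=0,1$, take $G_i:\mathbb R^{D_1}\to\mathbb R^{k_i\times m_i}$ from Lemma 5.1, with $\nu$ uniform on $\{\pm D_1^{-1/2}\}^{D_1}$. For $x$ in this cube, define
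$$\Lambda(x)=A^2k_1\,(G_1x)^{\mathsf T}(G_1x),\qquad\zeta(x)=\frac1{\sqrt m}\Big(\Lambda(x)-\frac{\operatorname{Tr}\Lambda(x)}m\,I\Big).$$
Then take $G_2:\mathbb R^{D_2}\to\mathbb R^{k_2\times m_2}$ from Lemma 5.1, with $\nu$ the law of $\zeta(x)$.

Set
$$\mathcal B_i(V,Z)=\frac1{6\sqrt{m_i}}\begin{pmatrix}0&V\\V^{\mathsf T}&Z\end{pmatrix},$$
and define a linear map on $\mathbb R^{D_1+D_2}$ by
$$T(x,z)=\mathcal B_0(G_0x/4,\,0)\ \oplus\ \mathcal B_1(AG_1x,\,z)\ \oplus\ \mathcal B_2(AG_2z,\,0).$$
By (a), $s_{\min}(T)\ge c/\sqrt d$. Bounding each block as in (11), and using $A\sqrt\theta\le1/20$, we get
$$\|T(x,z)\|_1\le(|x|+|z|)/4.\tag{12}$$

Apply Section 5.3 with $\kappa=1/d$. For large $d$, all the observables $O_{e_i}$ have norm at most $1/2$. Our POVM chooses one of the $d^2$ observables $Q_i,O_{e_i}$ uniformly at random. It reports the choice and the measured sign.

### 7.2 Upper bound around a known state

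Suppose $\rho\preceq2\omega$, with $\omega$ known. Write $V_i,W_i$ for the maps of Section 5.2 in block $i$. For $i=1,2$, apply Lemma 5.2 to $G_i$ and the matrix $2W_i(\omega)$. This gives subspaces $U_1,U_2$ of dimension $O(1)$.

With $O(d^4)$ copies, every observable is measured $\Omega(d^2)$ times with high probability, with as large a constant as we need. Since $\kappa^{-2}=d^2$, the estimates of Section 6.2 apply. With probability at least $0.99$, we obtain $Y$ satisfying (9), together with estimates of $P_{U_1}x(\rho)$ and $P_{U_2}z(\rho)$ that have error at most $1/A$.

Output any $\hat\rho\in K_\omega$ that is consistent with $Y$ and matches both estimates to within $1/A$. Write $\rho-\hat\rho=T(x,z)+R$ as in (10). We have
$$\sqrt{m_1}\,V_1(T(x,z))=G_1(Ax/6),\qquad\sqrt{m_2}\,V_2(T(x,z))=G_2(Az/6).$$
Lemma 5.2 therefore applies to $Ax/6$ and to $Az/6$, giving $|x|,|z|\le1500/A=\varepsilon$. By (10) and (12), $\|\rho-\hat\rho\|_1\le\varepsilon$. This proves part 1 of Theorem 1.3.

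### 7.3 Lower bound from a quadratic packing

Define
$$\omega_*=\frac16\bigoplus_{i=0}^2\big(I_{k_i}/k_i\oplus I_{m_i}/m_i\big),\qquad\rho_x=\omega_*+T(x,\zeta(x)).$$
Call a point $x$ of the cube *good* if the inequality in (b) holds for each of $G_0x$, $G_1x$ and $G_2\zeta(x)$. At least half of the cube is good.

**Lemma 7.1.** *If $x$ is good, then $\rho_x$ is a state and $|\zeta(x)|\le1$.*

*Proof.* The trace of $\rho_x$ is one. By the Schur complement, block $i$ of $\omega_*$ plus $\mathcal B_i(V,Z)$ is positive semidefinite exactly when
$$I+\sqrt{m_i}\,Z\succeq k_iV^{\mathsf T}V.$$

For block 0, this follows from $\|G_0x/4\|_{\rm op}\le1/\sqrt{k_0}$.

For block 1, we have $\operatorname{Tr}\Lambda(x)/m\le\frac{25}{16}A^2\theta\le1$. Thus $I+\sqrt m\,\zeta(x)\succeq\Lambda(x)$, as required.

For block 2, first note that
$$|\zeta(x)|\le\frac{A^2k_1\|G_1x\|_{\rm op}\|G_1x\|_{\rm HS}}{\sqrt m}\le5A^2\sqrt\theta=\frac1{4A}.$$
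Hence $k_2\|AG_2\zeta(x)\|_{\rm op}^2\le16A^2|\zeta(x)|^2\le1$. ∎

By Hoeffding's inequality, a Hamming ball of radius $D_1/4$ contains at most an $e^{-D_1/8}$ fraction of the cube. Greedy selection gives at least $e^{D_1/8}/2$ good points with pairwise Euclidean distances at least $1$. For two such points, block 0 gives
$$\|\rho_x-\rho_{x'}\|_1\ge\frac{\|G_0(x-x')\|_1}{12\sqrt m}\ge\frac1{12}\cdot\frac{9/16}8>\frac1{200}.$$

Since $\rho_x-\omega_*\in E$, the observables $Q_i$ have the same outcome laws on $\rho_x$ and $\omega_*$. By (1) and (8), the single-copy KL divergence is at most
$$\frac{2\kappa^2}{d^2}\big(|x|^2+|\zeta(x)|^2\big)\le\frac4{d^4}.$$
Therefore $\Gamma(1/200)=\Omega(D_1d^4)=\Omega(d^6)$. Section 4.1 gives the lower bound in part 2 of Theorem 1.3. The matching upper bound follows from part 1 and Proposition 8.1(1) below. ∎

## 8 Optimality of the separations

**Proposition 8.1.** *Let $\mathcal O$ be a set of observables of operator norm at most $1/2$, and let $\varepsilon,\varepsilon'\in(0,1)$.*

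1. *Consider the POVM that draws an observable from a finitely supported design $\mu$ on $\mathcal O$ and measures it. If it learns every $K_\omega$ to accuracy $\varepsilon$ from $n$ copies, then it learns all states to accuracy $\varepsilon'$ from $O(d^2n/\varepsilon'^2)$ copies.*
2. *For the measurements of $\mathcal O$, we have $n_{\rm na}(\varepsilon')=O(d^4\,n_{\rm ad}(\varepsilon)/\varepsilon'^2)$.*
3. *Every adaptive $n$-copy scheme over $\mathcal O$ can be simulated non-adaptively, to total variation $10^{-3}$, with $O(d^2n\ln(dn))$ copies.*

*Proof.* For a design $\mu$, define $F=\mathbb E_{O\sim\mu}[O\langle O,\cdot\rangle]$ and $\|X\|_F^2=\langle X,FX\rangle$. Let $F^{-1}$ denote the inverse on the range of $F$.

Given $s$ observations $(O,\text{sign})$, let $\tilde\rho$ be the average of $\text{sign}\cdot F^{-1}O$. Then $\mathbb E\|\tilde\rho-\rho\|_F^2\le d^2/s$. A state $\hat\rho$ nearest to $\tilde\rho$ in this seminorm satisfies
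$$\mathbb E\|\hat\rho-\rho\|_F^2\le4d^2/s.\tag{13}$$

*Part 1.* Let $\Delta\ne0$ be traceless. Its normalized positive and negative parts are at distance $2$, and both lie in $K_\omega$ for their midpoint $\omega$. They can therefore be distinguished with $n$ copies. By (1) and Pinsker's inequality, $\|\Delta\|_1^2\le Cn\|\Delta\|_F^2$. Combine this with (13) and Markov's inequality.

*Part 2.* By the Kiefer–Wolfowitz theorem [KW60], there is a finitely supported design such that $F$ has range $\operatorname{span}\mathcal O$ and
$$\langle O,F^{-1}O\rangle\le2d^2\quad\text{for all }O\in\mathcal O.$$
The factor $2$ allows for $\mathcal O$ not being closed. The same two-point argument, now with the chain rule, gives
$$\|\Delta\|_1^2\le Cn_{\rm ad}(\varepsilon)\sup_{O\in\mathcal O}\langle O,\Delta\rangle^2\le2Cd^2n_{\rm ad}(\varepsilon)\|\Delta\|_F^2.$$
Apply (13) again.

*Part 3.* Sample from the design of part 2. When the adaptive scheme requests $O$, take $s=\lceil Cd^2\ln(dn)\rceil$ unused observations $(O',\text{sign})$ and average $\text{sign}\cdot\langle O,F^{-1}O'\rangle$. Each term has mean $\langle O,\rho\rangle\in[-\frac12,\frac12]$. Its second moment and absolute value are both at most $2d^2$.

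By Bernstein's inequality, the average leaves $[-1,1]$ with probability at most $2e^{-cs/d^2}$. Clip it to this interval, and return a random sign with the resulting mean. The mean of this sign is within $4d^2e^{-cs/d^2}\le10^{-3}/n$ of $\langle O,\rho\rangle$. Summing over the $n$ requests completes the proof. ∎
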